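# Beam Width versus Degree in Small-World Design under the Disorder Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lifshits and Zhang showed that every $n$-point dataset of constant disorder has a *visibility graph*. Its out-degrees are $O(\log n)$, and greedy routing from any start finds the exact nearest neighbor of any query that keeps the disorder bounded. We ask how much of this degree can be traded for backtracking, that is, for the width of a beam search. As in their work, one graph must serve every start and every such query.

We show that the trade is abrupt. Take any dataset of constant disorder, and allow all queries whose disorder is below a larger constant. For maximum out-degree $2\le\Delta\le c\log n$, the optimal beam width and the optimal number of steps are both $\Theta(\log^2 n/\Delta)$. So within a constant factor in degree, the width jumps from $1$ to $\Omega(\log n)$. For binary strings ordered by common prefix, with queries that break ties arbitrarily, we locate the jump. Greedy routing needs degree exactly $\log_2 n$. Width two works with degree $\lfloor\frac12\log_2 n\rfloor+1$. Degree $(\frac12-\varepsilon)\log_2 n$ already needs width $\Omega_\varepsilon(\log n)$.

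The main technical step is a squaring argument over windows of scales, which applies to arbitrary graphs.

## 1 Introduction

**Small-world design with backtracking.** In the combinatorial framework of Goyal, Lifshits and Schütze [6], a dataset is known only through comparisons. Each point ranks all the others, and the ranks obey a triangle inequality up to a *disorder constant* $D$. Lifshits and Zhang [10] solved the small-world design problem in this framework. Their visibility graph has out-degree $O(D^4\log n)$. From every start, and for every query that respects the disorder inequality, the greedy walk ends at the exact nearest neighbor.

Graph indexes in practical use, such as HNSW [12] and DiskANN [16], do not rely on the greedy walk. They cap the degree and run a *beam search*, which keeps the $L$ best points seen so far and stops when it has explored all of them. Greedy routing is the case $L=1$. This suggests a question about the visibility graph.

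*If the degree is cut below $\log n$, how wide must the beam be to restore the guarantee for all starts and all queries?*

A greedy vertex needs a link at each of $\log n$ scales, and a beam of $L$ vertices holds $L\Delta$ links. One might therefore expect a smooth trade-off $L\Delta\approx\log n$. This is false.

**Results.** Throughout, $\Delta$ is the maximum out-degree. Guarantees are worst-case over the start and the query, and the query may depend on the graph.

*A lower bound for every dataset* (Theorem 4.1). Let the dataset have disorder $D$, and allow queries of disorder $(4D)^{27}$. Put $\lambda=\log n/\log(4D)$. If $\Delta\le c\lambda$ for a small absolute constant $c$, every graph needs width $\Omega(\lambda^2/\Delta)$. Even with unlimited width, the search needs that many steps.

*A matching construction* (Theorem 5.1). Let the dataset and the queries have disorder $D$, and let $2\le\Delta\le\log n$. There is a graph on which width and number of steps $\mathrm{poly}(D)\log^2 n/\Delta$ suffice. It can be built deterministically in time $\mathrm{poly}(D)\,n\log^2 n$. For constant disorder the two bounds agree up to a constant factor.

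*A sharp threshold* (Theorem 6.1). Take the $n=2^h$ binary strings of length $h$, ordered by common prefix, and let queries break ties arbitrarily. For fixed $\varepsilon>0$ and large $h$, the least possible width is as follows.

| Maximum out-degree | Least width |
|---|---|
| $\Delta\ge h$ | $1$ |
| $\lfloor h/2\rfloor+1\le\Delta<h$ | $2$ |
| $2\le\Delta\le(\frac12-\varepsilon)h$ | $\Theta_\varepsilon(h^2/\Delta)$ |

So the second place in the beam saves half of the links, and the next $o(\log n)$ places save only a vanishing fraction more. The lower bound in the last row also holds for approximate search in a doubling metric, for any fixed approximation ratio.

**Technical contribution.** A link that helps one query is a distraction for a more distant one. Seen from far away, its two ends are about equally good, so the query can lure the search along it. Hence a small piece of the graph with links at many low scales must also have links at many high scales, through which the search can escape. These links take up room, which spreads the low-scale links apart. That in turn makes links at still lower scales more distracting. Each round squares a parameter, and a contradiction is avoided only if $L\Delta=\Omega(\log^2 n)$.

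The construction spreads one visibility list over a directed cycle of nearby points, in decreasing order of scale. A search that enters a cycle at its head thus meets the link it needs before the much shorter links that could distract it.

### 1.1 Comparisons with related work

**Proximity graphs.** The closest lower bound is due to Lu and Tao [11]. Using a binary tree metric, they show that greedy routing from arbitrary starts can require $\Omega(n\log\Phi)$ edges in a doubling metric, where $\Phi$ is the aspect ratio of the data. Our prefix dataset is the same kind of tree, and our bound for $L=1$ is their argument. We determine what happens for $L>1$. Indyk and Xu [8] analyze DiskANN in doubling metrics and give hard instances for several particular constructions, whereas our lower bounds hold for all graphs.

**Beam search.** Prokhorenkova and Shekhovtsov [15] show that beam search permits smaller degrees for random points on a sphere. Agrawal and Shiragur [2] study variants of beam search on graphs that already satisfy a reachability condition. We know of no earlier tight trade-off between degree and width for arbitrary starts. Faster search is possible with a designated start and a search rule tailored to the structure [7, 10]. Our lower bounds do not apply there.

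**Small worlds.** Greedy routing in Kleinberg's random graphs takes $O(\log^2 n)$ expected steps [9]. Lower bounds of this order, or close to it, are known for translation-invariant random links [3, 5]. They do not extend to designed graphs: on a ring with exact distances, Papillon [1] routes greedily in $O(\log n)$ steps with constant degree. Our proof shows that $\log^2 n$ returns for *every* graph of constant degree once a query may perturb ranks by a large enough constant factor.

**Borrowed ideas.** The XOR order comes from Kademlia [13]. Replacing a vertex of high degree by a cycle goes back to cube-connected cycles [14]. The lists in Section 5 are visibility lists [10] with larger radii. The hierarchy in Section 4 is a version of Christ's cubes [4].

## 2 Beam Search in the Combinatorial Framework

Logarithms are to base 2. A *dataset* is a set $S$ of $n\ge2$ points, each of which orders the others by similarity. We write $\mathrm{rank}_x(y)$ for the position of $y$ in the list of $x$, with $\mathrm{rank}_x(x)=0$. The dataset has *disorder at most $D$* if for all $x,y,z$,

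$$\mathrm{rank}_x(y)\le D(a+b)\quad\text{for all } a\in\{\mathrm{rank}_x(z),\mathrm{rank}_z(x)\},\ b\in\{\mathrm{rank}_y(z),\mathrm{rank}_z(y)\}.$$

These are the four inequalities of [10]. We take $D$ to be a positive integer. A query $q$ is *$D$-admissible* if $S\cup\{q\}$, with lists extending those of $S$, has disorder at most $D$. Ranks between data points are taken in $S$. The *query rank* of $x$ is $\rho(x)=\mathrm{rank}_q(x)\in\{1,\dots,n\}$. Points of smaller query rank are *better*, and the best point is the *target*.

**Definition 2.1.** (Beam search) Let $G$ be a directed graph on $S$. At first only the start $s$ is *discovered*. In each step, let $v$ be the best discovered point that has not been *expanded*. If there is no such point, or if at least $L$ discovered points are better than $v$, stop and return the best discovered point. Otherwise expand $v$, that is, discover all its out-neighbors.

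We call $G$ *$L$-searchable* for a class of queries if this search returns the target for every start and every query in the class.

This is equivalent to the usual description by a list of the $L$ best points. The order of expansions does not depend on $L$; the width only decides when to stop. A search of width $L$ makes at least $L$ steps unless it runs out of points. So if the search of unlimited width always discovers the target within $L$ steps, then $G$ is $L$-searchable. **Every lower bound on the width is therefore also a lower bound on the number of steps, at any width.**

### 2.1 Balls and nets

Let $S$ have disorder at most $D$. Put $\kappa=4D$ and $R(x,y)=\max(\mathrm{rank}_x(y),\mathrm{rank}_y(x))$. The disorder inequalities give

$$R(x,y)\le D\,\mathrm{rank}_x(y),\qquad R(x,z)\le\kappa\max(R(x,y),R(y,z)).\tag{2.1}$$

Inserting $q$ at most doubles a rank between data points. So for a $D$-admissible query,

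$$R(x,y)\le\kappa\max(\rho(x),\rho(y)),\qquad \rho(y)\le\kappa\max(\rho(x),R(x,y)).\tag{2.2}$$

By (2.1), the ball $B(x,r)=\{y:R(x,y)\le r\}$ satisfies

$$\min(n,r/D)\le|B(x,r)|\le r+1.\tag{2.3}$$

An *$r$-net* is a set of *centers* such that every point $x$ has a center $c$ with $R(x,c)\le r$, and distinct centers have $R>r/D$. To build one, keep adding a point $x$ with $\mathrm{rank}_c(x)>r/D$ for all current centers $c$. The same procedure extends any $r'$-net with $r'\ge r$ to an $r$-net. The following packing bound is proved as in [10].

**Lemma 2.1.** *Let $r'\ge r\ge1$. For any $x$, an $r$-net has at most $\kappa^4r'/r$ centers in $B(x,r')$. For a $D$-admissible query, it has at most $\kappa^4r'/r$ centers of query rank at most $r'$.*

*Proof.* We may assume that there are at least two centers, so $r/D<n$. The balls of radius $r/(\kappa D)$ around the centers are disjoint, and each has at least $r/(\kappa D^2)$ points. For the centers being counted, these balls lie in $B(x,\kappa r')$ or in $\{y:\rho(y)\le\kappa r'\}$, respectively. Both sets have at most $2\kappa r'$ points, and $2\kappa^2D^2\le\kappa^4$. ∎

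### 2.2 The prefix dataset

Let $S=\{0,\dots,2^h-1\}$ and $\mathrm{rank}_x(y)=x\oplus y$, the bitwise XOR. This dataset has disorder 1. Let $\ell(x,y)$ be the bit length of $x\oplus y$, that is, $h$ minus the length of the common prefix. A *prefix query* with target $t$ is any ordering of $S$ along which $\ell(t,\cdot)$ is nondecreasing.

**Proposition 2.1.** *Every prefix query is 2-admissible.*

*Proof.* Insert $q$ right after $t$ in every list, and put $\ell(q,y)=\ell(t,y)$. In $S\cup\{q\}$, distinct points with $\ell=j$ have both mutual ranks in $[2^{j-1},2^j]$. Also $\ell(x,y)\le\max(\ell(x,z),\ell(z,y))$. The four inequalities follow. ∎

## 3 A Lower Bound for Hierarchies

A *hierarchy of height $h$* is a sequence of partitions of $S$ into *cells* of levels $0,\dots,h$, each partition refining the next. The cells of level 0 are single points, and the only cell of level $h$ is $S$. Every cell of level $j\ge1$ must contain at least two cells of level $j-1$, its *children*.

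**Definition 3.1.** A class of queries is *rich* for the hierarchy if the following holds for every cell $P$ of level $j\ge2$ and every child $C$ of $P$. There are at least $2^{j-1}$ points $t\in C$ such that, for every $U\subseteq P\setminus C$, some query in the class lists $t$ first, then the rest of $C$, then $U$, and then all other points.

For example, the prefix queries are rich for the hierarchy whose level-$j$ cells are the sets $\{y:\ell(x,y)\le j\}$.

**Theorem 3.1.** *Let $0<\varepsilon<1/2$, let $h$ be large enough in terms of $\varepsilon$, and let $1\le\Delta\le(\frac12-\varepsilon)h$. Suppose that $G$ has out-degrees at most $\Delta$ and is $L$-searchable for a class that is rich for a hierarchy of height $h$. Then*
$$L\ge2^{-17}\varepsilon^3h^2/\Delta.$$

Fix such a graph. We may assume $L\le h^2$. Put
$$j_0=\lceil\log((\Delta+1)L^2)\rceil.$$
Then $j_0\le\lceil5\log h\rceil<h$.

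### 3.1 Exits

A *tree* means a rooted tree in $G$ with edges directed away from the root. Its *size* is its number of vertices. A point is *$j$-live* if it is the root of a tree of size $L$ inside its level-$j$ cell.

An edge $x\to y$ is a *$j$-exit* if $x$ and $y$ lie in different children of one level-$j$ cell and $y$ is $(j-1)$-live. An edge is an exit for at most one level. A tree *has* a $j$-exit if a $j$-exit starts at one of its vertices.

**Lemma 3.1.** (Escape)

1. *Some tree of size $L$ lies inside a cell of level $j_0$.*
2. *For $j_0<j\le h$, every tree of size at least $L$ inside a cell of level $j-1$ has a $j$-exit.*

*Proof.* Both parts follow from one claim.

**Claim.** *Let $j>j_0$, let $U$ be a tree of size $L$ inside a level-$j$ cell $P$, and let $C$ be a child of $P$. Let $X$ consist of the points of $C$ that are vertices or out-neighbors of $U$. Then $X$ contains a $(j-1)$-live point.*

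Suppose not. Let $X^*$ be the set of points reachable from $X$ by paths inside $C$. Each point of $X$ reaches fewer than $L$ points in this way, so $|X^*|<(\Delta+1)L^2\le2^{j-1}$. By richness, some query has its target $t$ in $C\setminus X^*$ and lists $U\setminus C$ right after $C$. Start the search at the root of $U$.

As long as only points of $U\cup X^*$ have been expanded, every discovered point of $C$ lies in $X^*$. Suppose that at such a moment the best discovered unexpanded point $v$ is outside $U\cup X^*$. Then $v\notin C$, so all points of $U$ are better than $v$. Hence no point of $U$ is discovered and unexpanded. Since the root is discovered, all $L$ points of $U$ have been expanded, and the search stops.

So only points of $U\cup X^*$ are ever expanded, and $t$ is never discovered. This contradiction proves the claim.

For part 1, at least $2^{h-1}\ge L$ targets are reachable from any start, so $S$ contains a tree of size $L$. Apply the claim for $j=h,h-1,\dots,j_0+1$ in turn. For part 2, trim the tree to size $L$, and apply the claim to a child $C$ that does not contain it. ∎

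Lemma 3.1 already gives $L\Delta\ge h-j_0$. The rest of the section squares this bound.

### 3.2 Analysis

A *window* is a nonempty interval $I$ of levels contained in $(j_0,h]$. A tree is *below* $I$ if it lies inside one cell of level $\min I-1$. It *serves* $I$ if it has exits at $|I|/4$ or more levels of $I$. Let $z(I)$ be the least number of edges in a tree that is below $I$ and serves $I$. By Lemma 3.1,

$$z(I)<L.\tag{3.1}$$

In the next two lemmas, $I$ and $J$ are windows with $\max J<\min I$, and $z=z(I)$.

**Lemma 3.2.** (Low exits force high exits) *Let $z\ge1$. If a tree $V$ below $J$ has exits at $k\ge2L/z$ distinct levels of $J$, then $V$ serves $I$. In particular, $V$ has at least $z$ edges.*

*Proof.* Let the exits be $x_a\to y_a$, at distinct levels $i_a$, for $1\le a\le k$. Since $y_a$ is $(i_a-1)$-live and $z<L$, it is the root of a tree $Y_a$ of size $z$ inside its level-$(i_a-1)$ cell.

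The smallest cell that contains $V$ and any given point of $Y_a$ has level exactly $i_a$. So $V,Y_1,\dots,Y_k$ are pairwise disjoint, and they all lie in one cell of level $\max J$. In particular, they are all below $I$.

Each $Y_a$ has only $z-1$ edges, so it has exits at fewer than $|I|/4$ levels of $I$. Call $j\in I$ *open* if at least $k/2$ of the trees $Y_a$ have no $j$-exit. By counting pairs $(a,j)$, more than half of the levels in $I$ are open.

Fix an open $j$. Attach to $V$ every $Y_a$ that has no $j$-exit, using the edge $x_a\to y_a$. The result is a tree of size at least $kz/2\ge L$ inside a cell of level $j-1$. By Lemma 3.1 it has a $j$-exit, and that exit must start in $V$. So $V$ has an exit at every open level. ∎

**Lemma 3.3.** (Squaring) *If $z|J|\ge12L$, then*
$$z(J)\ge\frac{|J|\,z^2}{36L}.$$

*Proof.* The hypothesis implies $z\ge1$. Put $k=\lceil2L/z\rceil$. By (3.1), $k\le3L/z\le|J|/4$.

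Let $U$ be a tree below $J$ that serves $J$. Choose $m\ge|J|/4$ of its exits, at distinct levels of $J$. Represent each by a *marked* edge from its starting vertex to a new leaf.

We cut this tree into edge-disjoint pieces. While at least $k$ marked edges remain, take a deepest vertex $v$ with at least $k$ marked edges beneath it. A *branch* at $v$ is an edge to a child together with the subtree of that child. Each branch contains at most $k$ marked edges. Collect branches until they contain at least $k$ marked edges; they then contain fewer than $2k$. These branches and $v$ form a piece. Delete the branches and keep $v$.

If $p$ pieces are produced, then $p\ge1$ and $m<2kp+k\le3kp$. Without its marked edges, each piece is a subtree of $U$ that has exits at $k$ or more levels of $J$. By Lemma 3.2 it has at least $z$ edges. So the number of edges of $U$ is at least
$$pz\ge\frac{m}{3k}\,z\ge\frac{|J|}{4}\cdot\frac{z}{9L}\cdot z.\qquad∎$$

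**Lemma 3.4.** *Let $K$ be a window of $H$ levels. Suppose that every point has exits at no more than $d$ levels of $K$, where $1\le d\le H/32$. Then $L\ge2^{-15}H^2/d$.*

*Proof.* Let $H'$ be the largest power of two not exceeding $H$, so $H'>H/2\ge16d$. From the top of $K$ downward, take consecutive windows $I_1,I_2,\dots,I_p$ of sizes $H'/2,H'/4,\dots,1$. Write $z_g=z(I_g)$. A tree serving $I_1$ has at least $H'/(8d)$ vertices, so $z_1\ge H'/(16d)$.

Suppose that $z_g|I_{g+1}|\ge72L$ for some $g\le p-2$. Lemma 3.3 gives $z_{g+1}\ge2z_g$, and hence $z_{g+1}|I_{g+2}|\ge72L$. So if $z_1|I_2|\ge72L$, induction gives $z_{p-1}\ge72L$, contrary to (3.1). Therefore
$$72L>z_1|I_2|\ge\frac{H'^2}{64d}\ge\frac{H^2}{256d}.\qquad∎$$

*Proof of Theorem 3.1.* Let $K=(j_0,\lfloor\varepsilon h\rfloor]$ and $K'=(\lfloor\varepsilon h\rfloor,h]$. For large $h$, the window $K$ has $H\ge\varepsilon h/2$ levels.

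Suppose that a point $x$ has exits to $y_1,\dots,y_m$ at $m\ge1$ distinct levels of $K$. For each $a$, at least $(1-\varepsilon)h-2\Delta\ge\varepsilon h$ levels of $K'$ have no exit at either $x$ or $y_a$. So a single level $j\in K'$ has this property for at least $\varepsilon m$ indices $a$. The point $x$ and these $y_a$ form a tree that lies inside a cell of level $j-1$ and has no $j$-exit. By Lemma 3.1, $\varepsilon m<L$.

Thus every point has exits at no more than $d=\min(\Delta,L/\varepsilon)$ levels of $K$. If $d\le H/32$, Lemma 3.4 gives $L\ge2^{-17}\varepsilon^2h^2/\Delta$. Otherwise $d>\varepsilon h/64$, and $L\Delta\ge\varepsilon d^2>2^{-12}\varepsilon^3h^2$. ∎

## 4 A Lower Bound for Every Dataset

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $S$ be any $n$-point dataset of disorder at most $D$, let $\lambda=\log n/\log(4D)$, and let $1\le\Delta\le c\lambda$. If a graph on $S$ with out-degrees at most $\Delta$ is $L$-searchable for all $(4D)^{27}$-admissible queries, then $L\ge c\lambda^2/\Delta$.*

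*Proof.* Put $s_j=\kappa^{6j}$, and let $h$ be the least integer with $\kappa^2s_h\ge n$. Since $\lambda\ge1/c$, a small enough $c$ makes $h$ large and gives $h\ge\lambda/7\ge4\Delta$. We build a hierarchy of height $h$ for which the $\kappa^{27}$-admissible queries are rich. Theorem 3.1 with $\varepsilon=1/4$ then finishes the proof.

*The hierarchy.* Let $M_0=S$, and let $M_j$ be an $s_j$-net for $1\le j<h$. Each point of $M_{j-1}$ takes an $R$-closest center of $M_j$ as its parent. The level-$j$ cell of $u\in M_j$ consists of the points whose $j$-th ancestor is $u$. The level-$h$ cell is $S$. We claim that for $1\le j<h$,

$$B(u,s_j/\kappa^3)\subseteq\text{cell of }u\subseteq B(u,\kappa s_j).\tag{4.1}$$

Let $x=a_0,a_1,\dots$ be the ancestors of a point $x$. By induction, $R(x,a_j)\le\kappa\max(\kappa s_{j-1},s_j)=\kappa s_j$. This gives the second inclusion.

For the first, let $R(x,u)\le s_j/\kappa^3$. Then $R(a_{j-1},u)\le s_j/\kappa^2$. By the choice of parent, $R(a_{j-1},a_j)\le s_j/\kappa^2$ as well. So $R(a_j,u)\le s_j/\kappa$, which forces $a_j=u$.

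For $1\le j\le h$, a cell of level $j-1$ has at most $\kappa s_{j-1}+1<\kappa^2s_{j-1}$ points. A cell of level $j$ has at least $\kappa^2s_{j-1}$ points. This follows from (2.3) and (4.1) if $j<h$, and from the choice of $h$ if $j=h$. So every cell of positive level has at least two children. Also, any two points of a level-$j$ cell have $R\le\kappa^2s_j$.

*The queries.* Let $P$ have level $j\ge2$, let $C$ be a child of $P$ with center $u$, and put $s=s_{j-1}$. Take any $t\in B(u,s/\kappa^4)$. There are at least $s/\kappa^5\ge2^{j-1}$ choices. By (2.1) and (4.1),
$$\mathrm{rank}_t(y)\le s/\kappa^5\ \Rightarrow\ y\in C,\qquad \mathrm{rank}_t(y)>\kappa^8s\ \Rightarrow\ y\notin P.$$

Let $U\subseteq P\setminus C$. Take the list of $t$, with $t$ in position 0. Move $C$ to the front and $U$ right behind it, keeping the relative order within $C$, within $U$, and within the rest. This is the list of $q$. Only positions in $(s/\kappa^5,\kappa^8s]$ are permuted, so each position changes by a factor of at most $F=\kappa^{13}$. Insert $q$ right after $t$ in the list of every data point.

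*Admissibility.* Write $\mathrm{rank}'$ for ranks in $S\cup\{q\}$. Put $\bar q=t$, and $\bar x=x$ for $x\in S$. For distinct $x,y\in S\cup\{q\}$,
$$\mathrm{rank}_{\bar x}(\bar y)/F\le\mathrm{rank}'_x(y)\le2F\max(1,\mathrm{rank}_{\bar x}(\bar y)).$$
Consider a disorder inequality for $\mathrm{rank}'_x(y)$, with terms $a',b'$ on its right side. Since $x\ne y$, we have $a'+b'\ge1$. The corresponding inequality in $S$ gives
$$\mathrm{rank}'_x(y)\le2F\max\big(1,DF(a'+b')\big)\le\kappa^{27}(a'+b').\qquad∎$$

## 5 The Relay Graph

**Theorem 5.1.** *Let $S$ be an $n$-point dataset of disorder at most $D$, and let $2\le\Delta\le\log n$. There is a graph with out-degrees at most $\Delta$ that is $L$-searchable for all $D$-admissible queries, with $L=\mathrm{poly}(D)\log^2 n/\Delta$. The search stops within $\mathrm{poly}(D)\log^2n/\Delta$ steps. Given $D$ and the comparison oracle, the graph can be built deterministically in time $\mathrm{poly}(D)\,n\log^2n$.*

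Applied with $(4D)^{27}$ in place of $D$, this matches Theorem 4.1 up to a factor $\mathrm{poly}(D)$.

### 5.1 Data structures

Put
$$h=\lceil\log n\rceil,\qquad m=\kappa^{12}\Big\lceil\frac{h+1}{\Delta-1}\Big\rceil,\qquad r_i=\kappa^{i+3}m,\qquad L=\kappa^{14}(h+1)r_0.$$
If $n\le m$, a directed cycle through $S$ proves the theorem, so assume $n>m$. Take nested nets $N_h\subseteq\dots\subseteq N_0$, where $N_i$ is an $r_i$-net. Note that $r_h\ge n$.

**Teams.** The points of $N_0$ are *captains*. A captain $c$ first receives the $m$ points $x$ with $\mathrm{rank}_c(x)<m$. These sets are disjoint, since a common point would give $R(c,c')\le\kappa Dm\le r_0/D$. Every remaining point joins some captain $c$ with $R(c,x)\le r_0$. The resulting *teams* have between $m$ and $2r_0$ members.

**Lists.** The list of a captain $c$ consists of blocks $h,h-1,\dots,0$, in this order. Block $i$ holds the centers $y\in N_i$ with $\mathrm{rank}_y(c)\le\kappa^7r_i$. So it contains every center of $N_i$ with $R(c,y)\le\kappa^7r_i$, and only centers with $R(c,y)\le\kappa^8r_i$. By Lemma 2.1, the list has at most $(h+1)\kappa^{12}\le m(\Delta-1)$ entries.

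**Edges.** Arrange each team in a directed cycle $c=v_1\to v_2\to\dots\to v_1$. Give $v_1$ edges to the first $\Delta-1$ entries of the list, give $v_2$ edges to the next $\Delta-1$, and so on. Loops and repeated edges are harmless. This is the *relay graph*.

The only edge into a non-captain comes from its predecessor on the cycle. This gives the property we need.

**Order property.** A team that does not contain the start is expanded in the order $v_1,v_2,\dots$. So once a member that holds an entry of block $i$ has been expanded, all entries of higher blocks have been discovered.

### 5.2 Algorithms

We use the following result of Lifshits and Zhang [10, Theorem 3.1 and the proof of Theorem 4.1]. After deterministic preprocessing in time $\mathrm{poly}(D)\,n\log^2n$, one can list, for any $x$ and $k$, a superset of the $k$ points most similar to $x$ in time $\mathrm{poly}(D)\,k$. Sorting the superset gives these $k$ points in order.

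Build the nets greedily, from $N_h$ down to $N_0$. For each center of $N_i$, compute the beginning of its similarity list, up to rank $\kappa^7r_i$. This is enough to mark the covered points, fill in block $i$ of all lists, and form the teams. Lemma 2.1 gives $|N_i|\le\kappa^4\max(1,n/r_i)$. So each of the $h+1$ levels takes time $\mathrm{poly}(D)\,n\log n$.

### 5.3 Analysis

Fix a $D$-admissible query with target $t$, and a start $s$. We use one consequence of (2.2) repeatedly. If $r\ge r_0$ and $\rho(x)\le r$, then the captain of $x$ has query rank at most $\kappa r$, and all members of its team have query rank at most $\kappa^2r$.

**Lemma 5.1.** (Descent) *Within $\kappa^{13}(h+1)r_0$ steps, the search of unlimited width discovers a point of query rank at most $r_3$.*

*Proof.* For $4\le i\le h$, a step belongs to *phase $i$* if, when it begins, the best discovered point $x$ has $r_{i-1}<\rho(x)\le r_i$. Consider such a step.

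Choose $g\in N_{i-2}$ with $R(t,g)\le r_{i-2}$. Then $\rho(g)\le r_{i-1}$, so $g$ is not yet discovered. By (2.2), a captain $c$ with $\rho(c)\le\kappa^4r_i$ has $R(c,g)\le\kappa^5r_i=\kappa^7r_{i-2}$. Hence

$$\text{every captain of query rank at most }\kappa^4r_i\text{ has }g\text{ in block }i-2.\tag{5.1}$$

In particular, the team of $x$ is not fully expanded. It is a cycle that contains a discovered point, so it has a discovered unexpanded member. Thus the point $v$ expanded in this step has $\rho(v)\le\kappa^2r_i$, and its captain $e$ has $\rho(e)\le\kappa^3r_i$.

Call a team *initial* if it contains $s$, or if its captain is on the list of the team of $s$. Suppose that the team of $v$ is not initial. Then $e$ was first discovered, before this step, from some block $i'$ of the list of another captain $c$. The team of $c$ does not contain $s$.

If $i'\le i-5$, then $R(c,e)\le\kappa^8r_{i'}\le\kappa^3r_i$, so $\rho(c)\le\kappa^4r_i$. By (5.1) and the order property, $g$ would already be discovered. Therefore $i'\ge i-4$, and $e\in N_{i-4}$. Since $\rho(e)\le\kappa^7r_{i-4}$, Lemma 2.1 leaves at most $\kappa^{11}$ possibilities for $e$.

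There are at most $1+(h+1)\kappa^{12}$ initial teams, and each phase touches at most $\kappa^{11}$ others. So all phases together touch at most $2(h+1)\kappa^{12}$ teams. Each team has at most $2r_0$ members, and no point is expanded twice. ∎

**Lemma 5.2.** (Local paths) *If $r\ge r_0$ and $\rho(x),\rho(y)\le r$, then some directed path from $x$ to $y$ uses only points of query rank at most $\kappa^3r$.*

*Proof.* Take the least $i\ge0$ with $r_i\ge\min(r,n)$. Then $i\le h$ and $\rho(x),\rho(y)\le r_i\le\kappa r$. Let $c$ and $y_0$ be the captains of $x$ and $y$. For $1\le j\le i$, choose $y_j\in N_j$ with $R(y,y_j)\le r_j$.

All these captains have query rank at most $\kappa r_i$. Moreover, $R(c,y_i)\le\kappa^2r_i$ and $R(y_{j+1},y_j)\le\kappa^2r_j$. So in the sequence $c,y_i,\dots,y_0$, each captain is on the list of the one before it. Their teams contain the required path, and all their members have query rank at most $\kappa^2r_i$. ∎

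*Proof of Theorem 5.1.* Run the search of unlimited width until Lemma 5.1 provides a discovered point $x$ with $\rho(x)\le r_3$. Until $t$ is expanded, the path from $x$ to $t$ given by Lemma 5.2 contains a discovered unexpanded point. So every step until then expands a point of query rank at most $\kappa^3r_3=\kappa^6r_0$. Hence $t$ is expanded within $\kappa^{13}(h+1)r_0+\kappa^6r_0\le L$ steps, and the graph is $L$-searchable.

Now apply Lemma 5.2 with $r=L$ to paths from $t$. While some point of query rank at most $L$ is unexpanded, every step expands a point of query rank at most $\kappa^3L$. Once all points of query rank at most $L$ are expanded, the search of width $L$ stops. So it makes at most $(1+\kappa^3)L$ steps. The construction time was bounded in Section 5.2. ∎

## 6 The Threshold for the Prefix Dataset

**Theorem 6.1.** *Consider the prefix dataset with $n=2^h$ points and the class of all prefix queries.*

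1. *A 1-searchable graph with out-degrees at most $\Delta$ exists if and only if $\Delta\ge h$.*
2. *There is a 2-searchable graph with out-degrees at most $\lfloor h/2\rfloor+1$. On it, the target is discovered within $2h$ steps.*
3. *Fix $0<\varepsilon<1/2$. For large $h$ and $2\le\Delta\le(\frac12-\varepsilon)h$, the least possible width lies between $2^{-17}\varepsilon^3h^2/\Delta$ and $O(h^2/\Delta)$.*

*Proof.* Call $\ell(x,y)$ the level of an edge $x\to y$. If $\ell(t,x)=j\ge1$, then an edge from $x$ decreases $\ell(t,\cdot)$ exactly when its level is $j$.

1. The edges $x\to x\oplus2^{j-1}$, for $1\le j\le h$, suffice. Conversely, given $x$ and $j$, take a target with $\ell(t,x)=j$ and list $x$ first among the points tied with it. Greedy routing from $x$ then needs an edge of level $j$.

2. Put $k=\lceil h/2\rceil$, and use three kinds of edges:

   - every $x$ points to its *twin* $x\oplus1$;
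   - an even $x$ points to $x\oplus2^{j-1}$ for $k<j\le h$;
   - an odd $x$ points to $x\oplus2^{j-1}\oplus1$ for $2\le j\le k$.

   The out-degrees are at most $\lfloor h/2\rfloor+1$, and the edges leaving a point have distinct levels.

   Consider a moment when the least value of $\ell(t,\cdot)$ over discovered points first equals some $j\ge1$. Exactly one discovered point $x$ attains it. Indeed, either the search has just begun, or the point just expanded had only one edge that decreases $\ell(t,\cdot)$. So $x$ is expanded next. If $x$ has an edge of level $j$, the least value drops. Otherwise there are two cases.

   - The point $x$ is even and $2\le j\le k$. Its only out-neighbor with $\ell(t,\cdot)\le j$ is its twin, which has an edge of level $j$.
   - The point $x$ is odd and $j>k$. All its out-neighbors are even and have $\ell(t,\cdot)=j$, so each has an edge of level $j$.

   In both cases the best discovered unexpanded point has an edge of level $j$, and among discovered points only $x$ can be better. So the search of width 2 expands it. The least value thus drops at least once in every two steps.

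3. The lower bound is Theorem 3.1. The upper bound is Theorem 5.1 with $D=2$, by Proposition 2.1. ∎

**Remark (approximation in rank).** The lower bound in part 3 holds even if the search only has to return one of the $n^{\varepsilon/4}$ best points. Put $a=\lceil\varepsilon h/4\rceil$ and increase $j_0$ by $a$. In Lemma 3.1, the target can then be chosen in a level-$a$ cell that misses $X^*$. Every start must reach all $2^{h-a}\ge L$ cells of level $a$, so a tree of size $L$ still exists. The window $K$ keeps at least $\varepsilon h/2$ levels for large $h$, and the rest of the proof is unchanged.

**Remark (approximation in distance).** The same lower bound holds for any fixed approximation ratio $\alpha$ in a doubling metric, which is the setting of [11]. Put $d(x,y)=2^{\ell(x,y)}$ for distinct data points, and fix $0<\delta<\min(1,2/\alpha)$. Give the prefix queries distinct values $\delta_q\in\{\delta,\delta/2,\delta/4,\dots\}$. For a query $q$ with target $t$, put
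$$d(q,t)=\delta_q,\qquad d(q,y)=d(t,y)+\delta_q\,\mathrm{rank}_q(y)/n\quad(y\ne t).$$
Let the distance between two queries be $\min_{y\in S}\big(d(q,y)+d(y,q')\big)$.

This is a metric in which each query sees its prescribed order, and only its target is an $\alpha$-approximate answer. It is within a factor 2 of the following ultrametric. Regard a data point as its own target, with $\delta_x=0$. Points with different targets are at the distance of their targets, and distinct points $u,v$ with the same target are at distance $\max(\delta_u,\delta_v)$. Every ball of this ultrametric is covered by two balls of half the radius. So $d$ has bounded doubling dimension.

## 7 Directions for Further Work

The bounds are tight in $n$ and $\Delta$ but not in $D$, and we have not optimized the exponents. Theorem 4.1 also gives the queries more disorder than the dataset. On a ring or a grid, how small a perturbation of ranks is enough to force $\log^2n$ steps at constant degree?

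For the prefix dataset, we leave open how the width grows from 2 to $\Omega(h)$ when $\Delta$ is below $h/2$ by only $o(h)$. For a general dataset of constant disorder, we locate the jump only up to a constant factor. Is there always a sharp threshold?

Our lower bounds use three features of the problem: the degree bound is a maximum, the start is arbitrary, and the query may depend on the graph. They say nothing about navigation in which the only queries are the $n$ data points themselves. Finding the trade-off between degree and width in that case is a natural next problem.
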